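# Short Proofs and a Correction for Bounded Min-Knapsack Bandits in Demand Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributor can cut peak load by paying consumers to use less electricity, but consumers comply only with some probability. Singh et al. (2021) state two guarantees for this problem. The first is that their min-knapsack rule MinKPDR is within an additive $4C+1$ of the optimal loss, where $C$ is the market cost. We prove this directly, without lemmas, and obtain the best possible constant $2C$. The second is an explicit $O(\log T)$ regret bound for their learning algorithm Twin-MinKPDR-CB. That statement is false: the algorithm has linear regret on a fixed instance with two consumers. We give a short proof of the identical bound for a simpler algorithm that uses only upper confidence bounds.

## 1. Introduction

Electricity is expensive to procure at peak hours. In a *demand response program*, a distributor company (DC) therefore asks consumers to give up some units of consumption in return for compensation. Each requested unit is delivered with a *compliance probability* (CP) that depends on the consumer. The DC must decide how many units to request from whom, often while still learning the CPs.

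Li et al. (2020) treat single-unit requests without compensation as a combinatorial multi-armed bandit. They observe that the loss is not monotone in the CPs, so the usual analysis of the upper confidence bound (UCB) algorithm CUCB (Chen et al., 2013) does not directly apply. Their alternative has regret $O(\log T)$ for a fixed shortage and $O(\sqrt{T\log T})$ for a varying one. Singh et al. (2021) allow compensation and multiple units. They approximate the offline problem by bounded min-knapsack (their Theorem 1). For learning, they solve two knapsack problems per round, one with upper and one with lower confidence bounds, and claim logarithmic regret (their Theorem 2).

This paper revisits both theorems. We prove the first in a stronger form. The step of padding an allocation until it covers the shortage comes from Singh et al. Our simplification is to let the squared deficit pay for the padding, which makes all structural facts about the optimal allocation unnecessary.

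The second theorem **cannot be proved as stated**, because we find a counterexample. We prove the same bound, with the same benchmark and constants, for a different algorithm, which is essentially CUCB. The key observation is that a reliable consumer can imitate an unreliable one by being asked at random. Hence the *optimal* loss is monotone in the CPs, and lower confidence bounds are not needed. One lemma takes the place of the three in the original argument.

Using monotonicity of the optimal value is a known idea. It appears in assortment bandits (Agrawal et al., 2019, Lemma A.3) and in monotone stochastic optimization (Agarwal et al., 2024). Our way of counting rounds is that of Auer et al. (2002) and Chen et al. (2013). The only results we use without proof are Hoeffding's bounds, stated in the appendix.

## 2. Mathematical Model

There are $n$ consumers. Consumer $i$ can give up at most $k_i$ units, is paid $c_i$ per delivered unit, and has CP $p_i\in[0,1]$. As in Singh et al. (2021), the market cost $C>0$ satisfies $0\le c_i\le C$. Let $K=\sum_i k_i$, and let $e_i$ be the $i$th unit vector.

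An *allocation* is an integer vector $x$ with $0\le x\le k$. It produces independent reductions $X_i\sim\mathrm{Bin}(x_i,p_i)$. For a shortage $\mathcal E>0$, its expected loss is

$$L_p(x)=\mathbb E\Big[C\Big(\sum_i X_i-\mathcal E\Big)^2+\sum_i c_iX_i\Big]=C(p\cdot x-\mathcal E)^2+g_p(x),\tag{1}$$

where

$$g_p(x)=\sum_i x_ip_i\big(C(1-p_i)+c_i\big).$$

In the learning problem, round $t$ has shortage $\mathcal E_t\in(0,\mathcal E_{max}]$, and the sequence of shortages is arbitrary but fixed. The DC sees $\mathcal E_t$, chooses $x_t$, and observes freshly drawn reductions $X_{i,t}$. Losses in round $t$ are evaluated at $\mathcal E=\mathcal E_t$.

## 3. MinKPDR for Known CPs

Call $x$ *feasible* if $p\cdot x\ge\mathcal E$. If $k$ is infeasible, MinKPDR returns $\tilde x=k$. Otherwise it returns a solution $\tilde x$ of

$$\min_x\ g_p(x)\quad\text{s.t.}\quad p\cdot x\ge\mathcal E.\tag{2}$$

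Ties are broken so that $\tilde x$ is *minimal*, meaning that removing any unit makes it infeasible. This is automatic when all coefficients of $g_p$ are positive, and Singh et al. use it implicitly in their Lemma 2. Some such convention is necessary: if $n=p_1=\mathcal E=1$ and $c_1=0$, then every nonzero allocation solves (2), however large its loss.

**Theorem 1.** *Every allocation $y$ satisfies $L_p(\tilde x)\le L_p(y)+2C$. The constant $2$ cannot be lowered.*

Taking $y$ to minimize (1) gives Theorem 1 of Singh et al., since $2C<4C+1$.

## 4. A UCB Algorithm for Unknown CPs

Let $\tilde x_t$ be the output of MinKPDR in round $t$ with the true CPs. Following Singh et al., define

$$\mathcal R_t(x)=L_p(x)-L_p(\tilde x_t),\qquad f(\delta)=(4CK+2CK^2)\,\delta .$$

The regret is $\mathbb E\sum_{t\le T}\mathcal R_t(x_t)$. Let $\Delta$ be the least positive value of $\mathcal R_t(x)$ over all allocations $x$ and rounds $t\le T$. If there is no positive value, the regret is at most zero and there is nothing to prove.

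**Algorithm 1.** In each round $t=1,\dots,T$:

1. Let $N_i$ be the number of earlier rounds $s$ with $x_{i,s}>0$. If $N_i=0$, set $u_i=1$.
2. If $N_i>0$, let $\hat p_i$ be the average of $X_{i,s}/x_{i,s}$ over those rounds, and set $u_i=\min\{1,\ \hat p_i+\sqrt{2\ln t/N_i}\}$.
3. Play an allocation $x_t$ that minimizes $L_u$.

**Theorem 2.** *The regret of Algorithm 1 is at most*

$$\left(\frac{8\ln T}{(f^{-1}(\Delta))^2}+\frac{\pi^2}{3}+1\right)nC\mathcal E_{max}^2.\tag{3}$$

This is exactly the expression claimed for Twin-MinKPDR-CB. Step 3 requires the exact solution of one integer quadratic program, whereas the printed twin algorithm requires two exact knapsack solutions. We make no claim of polynomial running time.

## 5. A Counterexample for Twin-MinKPDR-CB

Twin-MinKPDR-CB plays $k$ in round 1. In a later round $t$, let $n_i$ be the number of units requested from consumer $i$ so far, and let $\bar p_i$ be the fraction of them delivered. The algorithm sets

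$$p_i^\pm=\bar p_i\pm\sqrt{2\ln t/n_i},\qquad \hat g(x)=\sum_i x_ip_i^-\big(C(1-p_i^+)+c_i\big).$$

For each sign, it finds an allocation $x^\pm$ minimizing $\hat g$ subject to $p^\pm\cdot x\ge\mathcal E_t$, and gives it the score

$$s^\pm=C(p^\pm\cdot x^\pm-\mathcal E_t)^2+\hat g(x^\pm).$$

It plays $x^+$ if $s^+<s^-$, and $x^-$ otherwise.

**Setting:** Take $n=2$, $C=1$, $c=(0,0)$, $k=(1,1000)$, $p=(1/4,1/2)$, and $\mathcal E_t=1/5$ for all $t$.

**Theorem 3.** *In this setting, the regret of Twin-MinKPDR-CB is at least $0.14\,T$ for every $T$.*

The shortage is constant, so $\Delta$ is a positive number independent of $T$ and (3) is $O(\log T)$. Theorem 3 therefore refutes Theorem 2 of Singh et al. The cause is that a wide confidence interval raises a consumer's score, so the better consumer is never asked again.

## 6. Conclusion

MinKPDR loses at most $2C$ against the optimum, and this is sharp. The logarithmic regret bound fails for Twin-MinKPDR-CB, but holds unchanged for the algorithm that minimizes the loss at the upper confidence bounds. Thus the non-monotone loss does not call for a second confidence bound. We leave open whether a polynomial-time algorithm attains (3).

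## References

Agarwal, A., Ghuge, R., and Nagarajan, V. Semi-bandit learning for monotone stochastic optimization. In *IEEE Symposium on Foundations of Computer Science*, 2024.

Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5), 2019. arXiv:1706.03880.

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Chen, W., Wang, Y., and Yuan, Y. Combinatorial multi-armed bandit: General framework and applications. In *International Conference on Machine Learning*, pp. 151–159, 2013.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Li, Y., Hu, Q., and Li, N. A reliability-aware multi-armed bandit approach to learn and select users in demand response. arXiv:2003.09505, 2020.

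Singh, A., Reddy, P. M., Jain, S., Gujar, S., and Nagy, Z. Designing bounded min-knapsack bandits algorithm for sustainable demand response. In *Tackling Climate Change with Machine Learning Workshop at ICML*, 2021.

## 7. Appendix

### 7.1. Proof of Theorem 1

*Proof.* Since $c_i\le C$, a unit with CP $q$ contributes at most $Cq(2-q)$ to $g_p$. Also, $2s-s^2\le1$ for every real $s$.

Suppose $k$ is infeasible. Then $\tilde x=k$. With $d=\mathcal E-p\cdot k>0$ and $s=p\cdot(k-y)\ge0$,

$$L_p(k)-L_p(y)\le C\big(d^2-(d+s)^2+2s\big)\le C(2s-s^2)\le C.$$

Now suppose $k$ is feasible, and let $\varepsilon=p\cdot\tilde x-\mathcal E\ge0$. By minimality, $\varepsilon$ is smaller than the CP of every unit of $\tilde x$. In particular, $\varepsilon<1$. If $y$ is feasible, then $g_p(\tilde x)\le g_p(y)$, so $L_p(\tilde x)\le L_p(y)+C$.

If $y$ is infeasible, add to it units of $\tilde x$ that it lacks, one at a time, until it becomes feasible. Let $q_1,\dots,q_r$ be their CPs, and put $s=q_1+\dots+q_{r-1}$. Then $0\le s<\mathcal E-p\cdot y$. Optimality in (2) gives $g_p(\tilde x)\le g_p(y)+C\sum_jq_j(2-q_j)$. Hence

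$$\frac{L_p(\tilde x)-L_p(y)}{C}\le q_r(2-q_r)+(2s-s^2)+\Big(\varepsilon^2-\sum_{j<r}q_j^2\Big).$$

Each of the three terms is at most $1$. The second is zero if $r=1$, and the third is negative if $r>1$. So their sum is at most $2$.

For sharpness, take $n=k_1=p_1=1$, $c_1=C$ and $\mathcal E<1$. Then $L_p(\tilde x)-L_p(0)=2C(1-\mathcal E)$, which tends to $2C$ as $\mathcal E\to0$. ∎

**Note:** Approximate knapsack solvers are covered too. If $z$ is minimal feasible and $g_p(z)\le\alpha g_p(\tilde x)$, then $L_p(z)\le C+\alpha L_p(\tilde x)\le\alpha L_p(y)+(2\alpha+1)C$.

### 7.2. Proof of Theorem 2

For an allocation $x$ with $x_i>0$ and a vector $q\in[0,1]^n$, put

$$D_i(q,x)=C+c_i+2C\big(q\cdot(x-e_i)-\mathcal E\big).$$

Expanding (1) shows that this one quantity governs both the removal of a unit and a change of CP:

$$L_q(x)-L_q(x-e_i)=q_iD_i(q,x),\qquad \frac{\partial L_q(x)}{\partial q_i}=x_iD_i(q,x).\tag{4}$$

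In particular, if $u\in(0,1]^n$ and $x$ minimizes $L_u$, then

$$D_i(u,x)\le0\quad\text{whenever }x_i>0.\tag{5}$$

**Lemma 1.** *Let $u\in(0,1]^n$ satisfy $u\ge p$, and let $x$ minimize $L_u$. Then every allocation $y$ satisfies*

$$L_p(x)-L_p(y)\le\min\{C\mathcal E^2,\ 2CK\,x\cdot(u-p)\}.$$

*Proof.* If $\mathcal E>K$, every $D_i$ is at most $2C(K-\mathcal E)<0$. By (4), $x=k$ and $k$ also minimizes $L_p$, so the claim holds. Assume from now on that $\mathcal E\le K$.

Form a random allocation $y'$ by keeping each unit of consumer $i$ in $y$ independently with probability $p_i/u_i$. Requesting $y'$ under CPs $u$ produces the same distribution of reductions as requesting $y$ under CPs $p$. Therefore

$$L_p(y)=\mathbb E\,L_u(y')\ge L_u(x).$$

For $x_i>0$, the function $D_i(q,x)$ is nondecreasing in each coordinate of $q$. By (5), it lies in $[-2CK,0]$ whenever $0\le q\le u$. For $x_i=0$, the loss $L_q(x)$ does not depend on $q_i$. Integrating the derivative in (4) along the segments from $0$ to $p$ and from $p$ to $u$ gives

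$$L_p(x)\le L_0(x)=C\mathcal E^2,\qquad L_p(x)-L_u(x)\le2CK\,x\cdot(u-p).$$

Both bounds follow, since $L_p(y)\ge L_u(x)\ge0$. ∎

We also use Hoeffding's lemma (Hoeffding, 1963): a random variable $Y\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\lambda(Y-\mu)}\le e^{\lambda^2/8}$ for all real $\lambda$.

*Proof of Theorem 2.* Algorithm 1 always has $u\in(0,1]^n$. Call round $t$ *typical* if $|\hat p_i-p_i|\le\sqrt{2\ln t/N_i}$ for every $i$ with $N_i>0$. Put $\delta=f^{-1}(\Delta)$.

*Typical rounds.* Here $u\ge p$. If $\mathcal R_t(x_t)>0$, Lemma 1 gives

$$2CK^2\delta\le\Delta\le\mathcal R_t(x_t)\le2CK\,x_t\cdot(u-p).$$

Since $x_t$ has at most $K$ units, some $i$ with $x_{i,t}>0$ has $u_i-p_i\ge\delta$. Either $N_i=0$ or $\delta\le2\sqrt{2\ln t/N_i}$, so $N_i\le8\ln T/\delta^2$. This counter then increases by one. Hence there are at most $n(8\ln T/\delta^2+1)$ such rounds. By Lemma 1, each costs at most $C\mathcal E_{max}^2$.

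*Atypical rounds.* Fix $t$ and $i$. Let $Z$ be the sum of $X_{i,s}/x_{i,s}-p_i$ over the $N_i$ earlier rounds in which $i$ was asked. Applying Hoeffding's lemma conditionally in each round gives $\mathbb E\,e^{\lambda Z-\lambda^2N_i/8}\le1$. For $1\le m<t$, Markov's inequality with $\lambda=\pm4\sqrt{2\ln t/m}$ yields

$$\mathbb P\big(N_i=m,\ |Z|>\sqrt{2m\ln t}\big)\le2t^{-4}.$$

So round $t$ is atypical with probability at most $2n(t-1)t^{-4}$. Rounds $t\le3$ are always typical, since every confidence radius then exceeds $1$.

For $t\ge4$, we claim that the loss is always at most $(t+1)C\mathcal E_t^2$. This is clear if $x_t=0$. Otherwise pick $i$ with $x_{i,t}>0$. Every $u_j$ is at least $1/\sqrt t$, so (5) gives

$$0\le\frac{\sum_jx_{j,t}-1}{\sqrt t}\le u\cdot(x_t-e_i)\le\mathcal E_t-\frac12 .$$

Thus $\mathcal E_t\ge1/2$ and $\sum_jx_{j,t}\le\mathcal E_t\sqrt t$. If $X$ is the total reduction delivered, the realized loss is at most

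$$C(X-\mathcal E_t)^2+CX\le C(X^2+\mathcal E_t^2)\le(t+1)C\mathcal E_t^2,$$

as claimed. Since $L_p(\tilde x_t)\ge0$, atypical rounds contribute at most

$$\sum_{t\ge4}\frac{2n(t-1)(t+1)}{t^4}\,C\mathcal E_{max}^2\le\frac{\pi^2}{3}\,nC\mathcal E_{max}^2$$

in expectation. Adding the two contributions gives (3). ∎

**Note:** The proof uses no property of $\tilde x_t$. The bound therefore also holds against a greedy version of MinKPDR, or against the true minimizers of (1), with $\Delta$ defined for that benchmark.

### 7.3. Proof of Theorem 3

*Proof.* Both $e_1$ and $e_2$ are feasible, and $g_p(e_1)=3/16<1/4=g_p(e_2)$. So $\tilde x_t=e_1$. The losses are $L_p(e_1)=0.19$ and $L_p(e_2)=0.34$.

Generate the responses to the successive units requested from consumer 2 by an infinite sequence of independent fair bits. Let $G$ be the event that, for every $m\ge1000$, the average of the first $m$ bits lies in $[0.3,0.7]$. By Hoeffding's inequality, the average of $m$ such bits differs from $1/2$ by more than $a$ with probability at most $2e^{-2ma^2}$. Hence

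$$\mathbb P(G^c)\le\sum_{m\ge1000}2e^{-0.08m}<0.01.$$

We show by induction that, on $G$, the algorithm plays $e_2$ in every round $t\ge2$. If it did so in rounds $2,\dots,t-1$, then $n_1=1$ and $n_2=998+t$.

For consumer 1, the radius $\sqrt{2\ln t}$ exceeds $1$, so $p_1^-<0$ and $p_1^+>1$. For consumer 2, concavity of the logarithm gives

$$2\ln t\le2(\ln200-1)+t/100\le n_2/100.$$

Its radius is thus at most $0.1$, and $0.2\le p_2^-\le p_2^+\le0.8$.

Both coefficients $p_i^-(1-p_i^+)$ of $\hat g$ are positive. It follows that $x^-=e_2$ and $x^+\in\{e_1,e_2\}$. If $x^+=e_2$, the algorithm plays $e_2$ whichever score is smaller. If $x^+=e_1$, then

$$s^+\ge0.8^2>0.6^2+\tfrac14\ge s^-,$$

so it again plays $e_2$. This completes the induction.

Losses are nonnegative, so every round $t\ge2$ has expected regret at least $0.99\cdot0.34-0.19>0.14$. Round 1 plays $k$, whose loss exceeds $500^2$. Summing over rounds proves the theorem. ∎

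**Note:** The proof also applies if $p^\pm$ are clipped to $[0,1]$ and knapsack solutions are taken minimal. In the printed formula for $s^-$, two sums run over the support of $x^+$, apparently by misprint. Reading them literally can only lower $s^-$ here, so the conclusion is the same. The original argument breaks at its Lemma 4, which asserts that scores are lower bounds on true losses. In the run above, the score of $e_1$ tends to infinity under either sign, while its true loss is $0.19$.
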